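# One Slow Neuron Suffices: The Exact Boundary Between Static and Sequence Memory in Dynamic Energy Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic energy networks recall sequences by letting slow neurons reshape the energy landscape of a symmetric network. Existing high-capacity models write the order of the memories into the slow pathway. We show that this pathway need not hold any information about the sequence, and we determine exactly when it can drive one. Fix the time constants $T_f,T_d$ and a matrix $A$ through which slow copies of the feature neurons are fed back. If $A$ is symmetric with no eigenvalue below $-T_f/(T_f+T_d)$, there is a global energy function, and every network comes to rest whatever its weights. For **every other** $A$, **every** cyclic sequence of distinct binary patterns can be stored in the symmetric synapses alone. In particular, a single adapting neuron suffices to replay all $2^N$ patterns in any prescribed order, with $N+O(1)$ feature neurons and 18 hidden neurons per memory. Recall starts from the stored pattern nearest to the cue and survives persistent perturbations. No separation of timescales is needed. When a circuit computes the successor of each pattern, the network can be made as small as that circuit, up to a constant factor. This gives sequences of length exponential in the total number of neurons.

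## 1 Introduction

Remembering an episode means recovering both its contents and their order. The energy paradigm explains the first task well. Symmetric synapses define a landscape, and a cue descends to a stored minimum [2]. With exponential interactions, the landscape can hold exponentially many minima [3, 4, 5]. Order is harder to explain, because a state that only descends cannot go around a cycle.

The usual remedy is a second, delayed set of synapses that points from each memory to its successor [6, 7]. Dense versions of this rule store many random patterns in discrete time [8, 9]. In continuous time, slow variables modulate the landscape so that the current minimum gives way to the next [10, 11, 12]. The Exponential Dynamic Energy Network (EDEN) of Karuvally, Lertsaroj, Sejnowski and Siegelmann [1] joins these ideas. It has $N$ slow neurons and a separate vector of slow weights for every memory. Its authors derive a transition between static and dynamic behavior. From an approximate calculation for one transition between random patterns, they argue that its capacity approaches $2^N$.

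These models leave two questions open. How far can a network depart from symmetry and still have a single global energy? And once that energy is lost, how much slow, asymmetric circuitry is needed to store sequences? We answer both for networks in which the slow signal is fed back through a fixed matrix.

1. We find a global energy function for the fast and slow populations together. It is valid up to an explicit threshold, at every ratio of timescales.
2. The threshold is exact, and nothing lies between the two regimes. Every slow pathway that violates it can drive every sequence of distinct patterns.
3. One slow neuron therefore suffices for capacity $2^N$. For every cue radius, the sequence capacity equals that of an optimal error-correcting code.
4. The hidden layer need only be as large as a circuit that generates the sequence.

Several earlier ideas enter this work. Adaptation can move a symmetric network between memories [13]. Recanatesi et al. [14] drive such transitions by oscillating global inhibition, with the itinerary determined by similarities between memories. We need an arbitrary prescribed itinerary, generated autonomously. Our energy function is a storage function of the kind used for counterclockwise, or negative-imaginary, feedback systems [15, 16]. Seung et al. [17] give related functions for excitatory–inhibitory networks. That negative feedback can cause oscillation is classical [18].

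Giving reciprocal couplings a direction by a multiphase clock is the principle of Goto's parametron [19]. Šíma and Orponen [20] use an internal clock with exponentially large weights to simulate convergent computations in symmetric networks, which must eventually stop. Very long cycles are known in discrete-time networks with asymmetric weights [21, 22]. With an external clock and independent input and output weights, a lookup table also stores any sequence. To our knowledge, neither the exact dichotomy nor the storage of arbitrary sequences with one slow neuron has been proved before.

## 2 Results

### 2.1 Dynamic Energy Networks with a Fixed Slow Pathway

The network has $n$ feature neurons $v$, their slow copies $s$, and an instantaneous hidden layer. Hidden neuron $a$ has a weight vector $w_a$ and a bias $c_a$. It uses the same vector $w_a$ to read the features and to drive them. As in [5], the hidden layer is specified by a convex function. We allow it to consist of several softmax groups $G$:

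$$
\Phi(y)=\sum_G\frac1{\beta_G}\log\sum_{a\in G}\exp\big(\beta_G(\langle w_a,y\rangle+c_a)\big).
$$

A tanh neuron or a logistic neuron is a group of size two. The dynamics are

$$
T_f\,\dot v=\nabla\Phi(v+As)-v,\qquad T_d\,\dot s=v-s. \tag{1}
$$

The matrix $A$ vanishes outside its leading $m\times m$ block. Only the first $m$ slow variables are therefore actual neurons; the others affect nothing and are kept for notation. For frozen $s$, the features descend the energy

$$
E(v;s)=\tfrac12|v|^2-\Phi(v+As).
$$

We measure time in units of $T_f$ and write $T=T_d/T_f$, which may be any positive number. The *slow pathway* consists of $T$ and the $m\times m$ block of $A$. It is fixed in advance. A *network over this pathway* is any choice of $n\ge m$ and $\Phi$.

For linearly independent patterns, EDEN is the case of one group, with $w_\mu=\xi^\mu$, $\beta=\alpha_s$ and $A^{\mathsf T}\xi^\mu=(\alpha_c/\alpha_s)\xi^{\mu-1}$. The smallest example has $m=1$ and $A=-\kappa$. We call it *one adapting neuron* of strength $\kappa$.

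**Definition.** A slow pathway is *passive* if $A$ is symmetric and

$$
A\succeq-\frac{T_f}{T_f+T_d}\,I=-\frac{1}{1+T}\,I .
$$

Let $\xi^1,\dots,\xi^P\in\{\pm1\}^N$ be distinct patterns, with $P\ge2$ and minimum Hamming distance $D$. A permutation $\pi$ of $\{1,\dots,P\}$ assigns each pattern its successor, so several cycles may be stored at once. Let $u$ denote $N$ designated features. A trajectory *replays the sequence from $\mu$* if there are times $\tau_0<\tau_1<\cdots$ with bounded gaps such that

$$
|u(\tau_k)-\xi^{\pi^k(\mu)}|\le \sqrt D/2\qquad\text{for all }k\ge0 .
$$

Distinct patterns are at Euclidean distance at least $2\sqrt D$, so the recalled pattern is unambiguous. A *perturbation of size $\epsilon$* adds to each equation in (1) an arbitrary measurable function of time whose Euclidean norm never exceeds $\epsilon$.

### 2.2 Energy Dynamics

The frozen energy $E(v;s)$ may increase as $s$ moves. For a passive pathway, two quadratic terms correct this.

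**Theorem 1 (static regime).** *Let $A$ be symmetric, and define*

$$
\mathcal L(v,s)=E(v;s)+\tfrac12\langle s,As\rangle+\tfrac1T\big\langle v-s,\,(I+\tfrac12A)(v-s)\big\rangle .
$$

*Along every solution of (1),*

$$
\frac{d\mathcal L}{dt}=-\big\langle\dot s,\,(I+(1+T)A)\,\dot s\big\rangle-T^2|\ddot s|^2. \tag{2}
$$

*If the pathway is passive, then $\mathcal L$ never increases and $(\dot v,\dot s)\to0$, for every network and every initial state. No trajectory replays a cycle of two or more patterns.*

The proof is in Appendix A. The right side of (2) does not involve the stored weights. This is why the threshold is the same for all networks.

### 2.3 The Phase Transition Is Sharp

Any failure of passivity can be turned into an arbitrarily slow rotation. The construction uses the $m$ features that have slow copies, two further features, and at most two hidden neurons. We call this part of the network the *pacemaker* and write $z\in\mathbb R^{m+2}$ for its features.

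**Lemma 1 (pacemaker).** *Suppose the pathway is not passive. There is $\omega_*>0$ such that the following holds for all $\omega\in(0,\omega_*]$ and $\eta\in(0,\frac12]$. There exist a hidden-layer function $\phi$ made of at most two tanh neurons, a real-linear map $\Lambda:\mathbb R^{m+2}\to\mathbb C$, and $\epsilon_0>0$ with this property. For each angle $\vartheta_0$ there is an initial state from which every solution of*

$$
\dot z=\nabla\phi(z+As)-z+e_1,\qquad T\dot s=z-s+e_2,\qquad |e_1|,|e_2|\le\epsilon_0, \tag{3}
$$

*satisfies, for all $t\ge0$,*

$$
\Lambda(z+As)=\rho e^{i\vartheta},\qquad \vartheta(0)=\vartheta_0,\qquad|\rho-1|\le\eta,\qquad \omega/2\le\dot\vartheta\le2\omega .
$$

The proof is in Appendix B. Its main step is to spread the weights of a hidden neuron over features with and without slow copies. This dilutes the pathway until it only just fails to be passive, and there the oscillation is slow. For one adapting neuron diluted to strength $\kappa'$, the frequency at onset is

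$$
\omega=\frac{\sqrt{(1+T)\kappa'-1}}{T}.
$$

### 2.4 One Slow Neuron Attains the Capacity $2^N$

We assume that $N$ is even. Otherwise, append a constant coordinate to all patterns.

**Theorem 2 (dynamic regime).** *Fix any slow pathway that is not passive. Let $\xi^1,\dots,\xi^P\in\{\pm1\}^N$ be any distinct patterns and $\pi$ any permutation. There is a network over this pathway with $N+m+2$ features, one softmax group of $18P$ hidden neurons, and at most two tanh neurons, with the following property.*

*Start the pacemaker in a fixed state, independent of the cue. Let $u(0)\in\{\pm1\}^N$ be any cue strictly closer to $\xi^\mu$ than to every other stored pattern. Under any perturbation of size $D/(1024\sqrt N)$, the network replays the sequence from $\mu$, with*

$$
|u(\tau_k)-\xi^{\pi^k(\mu)}|\le\frac{D}{256\sqrt N},\qquad \tau_{k+1}-\tau_k\le C\log\frac{2N}{D}\qquad(k\ge0).
$$

*The constant $C$ depends only on the pathway. The pacemaker depends only on the pathway, $N$ and $D$.*

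The construction places 18 wells along a route from each pattern to its successor. The pacemaker deepens the first well of every route, then the second well of every route, and so on. The features move to whichever of the deepened wells is nearest.

The difficulty is that there may be $2^N$ routes in only $N$ dimensions. Straight routes can cross, and at a crossing the network would lose its place. We avoid this by grouping the coordinates into complex numbers and rotating the successor by $\pi/8$ before mixing it in. Differences between binary patterns have arguments that are multiples of $\pi/4$. After the rotation, a difference between two successors cannot cancel a difference between the two current patterns. The full proof is in Appendix C.

**Corollary.** *For every slow pathway, exactly one of the following holds: no network replays any cycle of two or more patterns, or every cycle of distinct binary patterns is replayed by some network. For one adapting neuron, the second alternative holds if and only if*

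$$
\kappa>\frac{T_f}{T_f+T_d}.
$$

Theorem 2 also determines the capacity in the dynamic regime.

- **Arbitrary patterns.** All $2^N$ patterns can be stored, in any order.
- **Corrupted cues.** A sequence can be recalled from every cue with at most $\ell$ wrong bits exactly when $D\ge2\ell+1$. The condition is necessary for any memory, since otherwise some cue is within distance $\ell$ of two patterns. The sequence capacity is thus the maximum size of a binary code of distance $2\ell+1$. Storing order costs nothing relative to an optimal static memory.
- **Independent random patterns.** Storage succeeds with high probability for $P=o(2^{N/2})$. At $P$ of order $2^{N/2}$, the patterns themselves begin to repeat.
- **Well-separated patterns.** If $D/N$ is bounded below, each transition takes bounded time and the perturbation may have constant size per neuron. All weight vectors then have norm $O(\sqrt N)$.

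A sequence with repeated items can be stored by appending bits that distinguish the occurrences.

### 2.5 Exponential Capacity in the Total Number of Neurons

Theorem 2, like EDEN, spends hidden neurons on each memory. A sequence with a short description does not need this.

**Theorem 3.** *Fix any slow pathway that is not passive. Suppose $F:\{0,1\}^N\to\{0,1\}^N$ is computed by a circuit of $S$ NOR gates. There is a network over this pathway with $S+4N+m+2$ features, $S+4N$ logistic neurons, and at most two tanh neurons, with the following property.*

*For each $b\in\{0,1\}^N$ there is an initial state from which the rates of $N$ designated logistic neurons are within $1/4$ of $F^k(b)$, coordinatewise, at times $\tau_k$, for all $k\ge0$. The gaps $\tau_{k+1}-\tau_k$ are bounded by a polynomial in $S+N$. The conclusion holds under all perturbations of some inverse polynomial size.*

The proof is in Appendix D. Addition of $1$ modulo $2^N$ takes $O(N)$ gates. Hence a symmetric network with one adapting neuron, and $n$ neurons in total, can replay a cycle of length $2^{\Omega(n)}$. More generally, any finite computation can be iterated indefinitely in this way.

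## 3 Biological Relevance

In these networks, content and timing have separate carriers. The symmetric synapses hold the memories and their order. The slow pathway supplies a rhythm that is the same for all sequences. This is of interest because spike-timing-dependent plasticity at recurrent CA3 synapses has been reported to be temporally symmetric [23]. Our results show that symmetric storage does not in itself limit which sequences can be recalled.

Each softmax neuron in Theorem 2 depends on one pair of consecutive patterns. It is active during one phase of the rhythm, at one place in the sequence. This resembles the time cells to which EDEN's hidden layer was compared [1].

The feedback required is weak. At the ratio $T_d/T_f=20$ used in [1], the critical adaptation strength is $1/21$. Below that value replay must stop, whatever has been learned.

## 4 Discussion

For the networks (1), the reach of the energy paradigm is now known exactly. A passive pathway gives a global energy function for all weights. Every other pathway permits every sequence, at optimal capacity. This boundary concerns what a pathway can do with some choice of weights. It differs from the transition at $\alpha_s=\alpha_c$ in [1], which concerns one particular choice. For a cycle of three or more orthogonal patterns, EDEN's pathway is asymmetric, and so lies on the dynamic side for every $\alpha_c>0$.

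**Limitations.**

1. Theorem 1 covers slow weights of the form $A^{\mathsf T}w_a$. It does not cover slow weights chosen separately for each hidden neuron, as in EDEN with linearly dependent patterns.
2. The pacemaker is tuned near a bifurcation and has to be initialized. We do not bound its weights as $N/D$ or $S$ grows. Unlike the content features, it need not rest in a minimum of the frozen energy.
3. Theorem 3 tolerates only small perturbations, whereas the shorter cycles of [22] tolerate many flipped neurons.
4. The weights are constructed rather than learned, and the constant 18 is not optimized.

We leave open whether the same dichotomy holds for slow pathways with several time constants or with delays.

## References

[1] A. Karuvally, P. Lertsaroj, T. J. Sejnowski, H. T. Siegelmann. Exponential dynamic energy network for high capacity sequence memory. arXiv:2510.24965, 2025.

[2] J. J. Hopfield. Neural networks and physical systems with emergent collective computational abilities. *PNAS* 79, 1982.

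[3] M. Demircigil, J. Heusel, M. Löwe, S. Upgang, F. Vermet. On a model of associative memory with huge storage capacity. *J. Stat. Phys.* 168, 2017.

[4] H. Ramsauer et al. Hopfield networks is all you need. *ICLR*, 2021.

[5] D. Krotov, J. J. Hopfield. Large associative memory problem in neurobiology and machine learning. *ICLR*, 2021.

[6] H. Sompolinsky, I. Kanter. Temporal association in asymmetric neural networks. *Phys. Rev. Lett.* 57, 1986.

[7] D. Kleinfeld. Sequential state generation by model neural networks. *PNAS* 83, 1986.

[8] H. T. Chaudhry, J. A. Zavatone-Veth, D. Krotov, C. Pehlevan. Long sequence Hopfield memory. *NeurIPS*, 2023.

[9] M. Mishima, A. Sakata, K. Mimura. Sequential retrieval in dense associative memory: asymptotic dynamics and storage capacity. arXiv:2609.13987, 2026.

[10] A. Karuvally, T. J. Sejnowski, H. T. Siegelmann. General sequential episodic memory model. *ICML*, 2023.

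[11] L. Herron, P. Sartori, B. Xue. Robust retrieval of dynamic sequences through interaction modulation. *PRX Life* 1, 2023.

[12] S. Betteti, G. Baggio, S. Zampieri. A dynamical theory of sequential retrieval in input-driven Hopfield networks. arXiv:2603.03201, 2026.

[13] D. Horn, M. Usher. Neural networks with dynamical thresholds. *Phys. Rev. A* 40, 1989.

[14] S. Recanatesi, M. Katkov, S. Romani, M. Tsodyks. Neural network model of memory retrieval. *Front. Comput. Neurosci.* 9, 2015.

[15] D. Angeli. Systems with counterclockwise input–output dynamics. *IEEE Trans. Autom. Control* 51, 2006.

[16] A. Lanzon, I. R. Petersen. Stability robustness of a feedback interconnection of systems with negative imaginary frequency response. *IEEE Trans. Autom. Control* 53, 2008.

[17] H. S. Seung, T. J. Richardson, J. C. Lagarias, J. J. Hopfield. Minimax and Hamiltonian dynamics of excitatory-inhibitory networks. *NIPS* 10, 1998.

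[18] H. R. Wilson, J. D. Cowan. Excitatory and inhibitory interactions in localized populations of model neurons. *Biophys. J.* 12, 1972.

[19] E. Goto. The parametron, a digital computing element which utilizes parametric oscillation. *Proc. IRE* 47, 1959.

[20] J. Šíma, P. Orponen. Continuous-time symmetric Hopfield nets are computationally universal. *Neural Comput.* 15, 2003.

[21] S. P. Muscinelli, W. Gerstner, J. Brea. Exponentially long orbits in Hopfield neural networks. *Neural Comput.* 29, 2017.

[22] A. Kumar, A. Khina, F. Mallmann-Trenn, E. Natale. Beyond fixed points: superpolynomial capacity of asymmetric Hopfield networks. arXiv:2605.24611, 2026.

[23] R. K. Mishra, S. Kim, S. J. Guzman, P. Jonas. Symmetric spike timing-dependent plasticity at CA3–CA3 synapses optimizes storage and recall in autoassociative networks. *Nat. Commun.* 7, 2016.

[24] Y. A. Kuznetsov. *Elements of Applied Bifurcation Theory*, Chapters 3 and 5. Springer.

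[25] F. W. Wilson. Smoothing derivatives of functions and applications. *Trans. AMS* 139, 1969.

## Appendix A. Energy Function Dynamics

**Proof of Theorem 1.** By (1), $\nabla\Phi(v+As)=v+\dot v$. Hence

$$
\frac{d}{dt}\Phi(v+As)=\langle v,\dot v\rangle+|\dot v|^2+\langle v,A\dot s\rangle+\langle\dot v,A\dot s\rangle .
$$

Substituting $v=s+T\dot s$ and $\dot v=\dot s+T\ddot s$ in the last three terms gives

$$
\begin{aligned}
|\dot v|^2&=|\dot s|^2+2T\langle\dot s,\ddot s\rangle+T^2|\ddot s|^2,\\
\langle v,A\dot s\rangle&=\langle s,A\dot s\rangle+T\langle\dot s,A\dot s\rangle,\\
\langle\dot v,A\dot s\rangle&=\langle\dot s,A\dot s\rangle+T\langle\ddot s,A\dot s\rangle .
\end{aligned}
$$

Since $A$ is symmetric, it follows that

$$
\frac{d\Phi}{dt}=\frac{d}{dt}\Big[\tfrac12|v|^2+\tfrac12\langle s,As\rangle+T\langle\dot s,(I+\tfrac12A)\dot s\rangle\Big]+\langle\dot s,(I+(1+T)A)\dot s\rangle+T^2|\ddot s|^2 .
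$$

With $\dot s=(v-s)/T$, this is (2).

Now suppose the pathway is passive, so that $I+(1+T)A\succeq0$. The gradient of $\Phi$ is bounded, so the trajectory is bounded. Its time derivatives and $\mathcal L$ are then bounded too. By (2), $\int_0^\infty|\ddot s|^2dt<\infty$. As $\ddot s$ is uniformly continuous, $\ddot s\to0$.

For any $h>0$, Taylor's formula gives

$$
|\dot s(t)|\le \frac{2\sup|s|}{h}+\frac h2\sup_{t'\ge t}|\ddot s(t')| .
$$

Letting $t\to\infty$ and then $h\to\infty$ shows that $\dot s\to0$. Hence $\dot v=\dot s+T\ddot s\to0$.

Replaying a cycle of two or more patterns would move $u$ by at least $\sqrt D$ within a bounded time, infinitely often. This is impossible when $\dot v\to0$. ∎

## Appendix B. Slow Population Dynamics

### B.1 The Bifurcation Theorem

We use the Andronov–Hopf theorem in the following form [24]. Let $\dot X=\mathcal F(X,g)$ be smooth and odd in $X$. Assume:

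- **(H1)** At $g=g_0$, the Jacobian at $0$ has simple eigenvalues $\pm i\omega$, and all its other eigenvalues have negative real part.
- **(H2)** The real part of the critical eigenvalues has positive derivative in $g$ at $g_0$.
- **(H3)** $\operatorname{Re}\,p^{\mathsf T}\mathcal F'''(q,q,\bar q)<0$, where $q,p$ are right and left eigenvectors for $i\omega$ with $p^{\mathsf T}q=1$, and $\mathcal F'''$ is the third derivative in $X$ at $(0,g_0)$.

Then for $g$ slightly above $g_0$ there is an exponentially stable periodic orbit. It has the form $X=a\operatorname{Re}(qe^{i\theta})+O(a^2)$, with amplitude $a\asymp\sqrt{g-g_0}$.

We will also verify:

- **(H4)** The image $y_q$ of $q$ under $(z,s)\mapsto z+As$ has linearly independent real and imaginary parts.

### B.2 Proof of Lemma 1

We take $\phi(y)=\phi_0(U^{\mathsf T}y)$, where $U$ has one or two orthonormal columns. The subspace $\mathcal I=\{(Ux,U\sigma)\}$ is invariant for the unperturbed system (3). On it,

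$$
\dot x=\nabla\phi_0(x+U^{\mathsf T}AU\sigma)-x,\qquad T\dot\sigma=x-\sigma. \tag{4}
$$

The term $(\nabla\phi,0)$ always lies in $\mathcal I$. On the quotient by $\mathcal I$, the Jacobian therefore has only the eigenvalues $-1$ and $-1/T$. It is enough to check (H1)–(H3) for (4). Let $f_1,f_2$ be the coordinate vectors of the two features on which $A$ vanishes.

**Case 1: $A$ is symmetric.** Since $A$ is not passive, it has a unit eigenvector $e$ with eigenvalue $-\kappa<-1/(1+T)$. Put

$$
\kappa'=\frac{1+T^2\omega^2}{1+T}.
$$

For small $\omega$ we have $\kappa'<\kappa$. Set

$$
U=\sqrt{\kappa'/\kappa}\;e+\sqrt{1-\kappa'/\kappa}\;f_1,\qquad \phi_0=g\log\cosh,\qquad g_0=1+1/T .
$$

Then $U^{\mathsf T}AU=-\kappa'$. Use the coordinates

$$
X_1=x-\kappa'\sigma,\qquad X_2=(1-\kappa')x/T-\kappa'\sigma .
$$

They are independent because $\kappa'>1/(1+T)>1-T$. System (4) becomes

$$
\dot X_1=X_2-g_0X_1+g\tanh X_1,\qquad T\dot X_2=(1-\kappa')g\tanh X_1-X_1 .
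$$

At $g=g_0$, its linear part is $\dot X_1=X_2$, $\dot X_2=-\omega^2X_1$. For general $g$, the trace is $g-g_0$. This proves (H1) and (H2).

Take $q=(1,i\omega)$ and $p=(\frac12,\frac1{2i\omega})$. Since $\tanh'''(0)=-2$,

$$
p^{\mathsf T}\mathcal F'''(q,q,\bar q)=-g_0\Big(1+\frac{1-\kappa'}{i\omega T}\Big).
$$

The real part is $-g_0$, which proves (H3).

On $\mathcal I$ we have $z+As=xU-\sqrt{\kappa\kappa'}\,\sigma e$. This map is injective because $U$ and $e$ are independent. Hence (H4) holds.

**Case 2: $A$ is not symmetric.** Choose coordinate vectors $e_1',e_2'$ for which the corresponding $2\times2$ principal submatrix $B$ of $A$ is not symmetric. Write $B=B_s+bJ$, where $B_s$ is symmetric, $J$ is rotation by $\pi/2$, and $b\ne0$.

For small $\epsilon>0$, let $U$ have columns $\sqrt\epsilon\,e_j'+\sqrt{1-\epsilon}\,f_j$, for $j=1,2$. Then $U^{\mathsf T}AU=\epsilon B$. Set

$$
K=(I+\epsilon B_s)^{-1},\qquad \phi_0(y)=g\sum_{j=1}^2\log\cosh\big((K^{1/2}y)_j\big),\qquad g=1+\epsilon\gamma .
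$$

The linearization of (4) is

$$
\dot x=gK(x+\epsilon B\sigma)-x,\qquad T\dot\sigma=x-\sigma .
$$

At $\epsilon=0$ its eigenvalues are $-1/T$ and $0$, each double. The eigenvalue $0$ is semisimple, with right eigenvectors $(x,x)$ and left eigenvectors $(x,0)$.

For small $\epsilon$, restrict the Jacobian to its spectral subspace near $0$, using a basis analytic in $(\epsilon,\gamma)$. The restriction is

$$
gK(I+\epsilon B)-I+O(\epsilon^2)=\epsilon(\gamma I+bJ)+O(\epsilon^2).
$$

After division by $\epsilon$, this matrix is analytic, with simple eigenvalues $\gamma\pm ib$ at $\epsilon=0$. The implicit function theorem gives $\gamma(\epsilon)\to0$ at which the eigenvalues are purely imaginary and cross transversally. This proves (H1) and (H2). The frequency is continuous in $\epsilon$ and asymptotic to $|b|\epsilon$, so it takes every sufficiently small positive value.

As $\epsilon\to0$, we may normalize so that $q\to(\chi,\chi)$ and $p\to(\bar\chi,0)$, where $\chi=(1,\pm i)/\sqrt2$. Therefore

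$$
p^{\mathsf T}\mathcal F'''(q,q,\bar q)\to-2\sum_j|\chi_j|^4=-1,\qquad U^{\mathsf T}y_q\to\chi .
$$

This proves (H3) and (H4) for small $\epsilon$.

**Conclusion in both cases.** By (H4), there is a real-linear map $\Lambda_0$ with $\Lambda_0\operatorname{Re}(y_qe^{i\theta})=e^{i\theta}$ for all $\theta$. Put $\Lambda=\Lambda_0/a$ and $y=z+As$. On the periodic orbit,

$$
\Lambda y=e^{i\theta}+O(a),\qquad \Lambda\dot y=i\omega e^{i\theta}+O(a).
$$

Fix $a$ small enough that $|\rho-1|<\eta$ and $\omega/2<\dot\vartheta<2\omega$ on the orbit. By continuity, these inequalities also hold in a neighborhood of the orbit when $e_1,e_2$ are small.

An asymptotically stable periodic orbit has a smooth strict Lyapunov function [25]. A small sublevel set of that function lies in the neighborhood, and it is forward invariant for sufficiently small $e_1,e_2$. Finally, $\vartheta$ takes every value along the orbit, so we may start at any prescribed phase. ∎

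### B.3 Attaching Other Neurons

Any hidden neuron that reads the pacemaker also drives it, since the synapses are symmetric. We make this effect small by scaling. Write $y_z=z+As$ and use a hidden layer of the form

$$
\Phi=R^2\phi(y_z/R)+\Psi(u,\Lambda y_z/R).
$$

The first term still consists of at most two tanh neurons. Suppose the gradient of $\Psi$ in its second argument is bounded by $C_1$. Under a perturbation of size $\epsilon$, the pair $(z/R,s/R)$ solves (3) with

$$
|e_1|,\ |e_2|\le \frac{C_1\|\Lambda\|}{R^2}+\frac{\epsilon}{R}. \tag{5}
$$

Choose $R$ so that this bound is at most $\epsilon_0$. Then $\Lambda y_z/R=\rho e^{i\vartheta}$ obeys Lemma 1, whatever the features $u$ do.

## Appendix C. Capacity

### C.1 Routes That Do Not Interfere

Identify $\mathbb R^N$ with $\mathbb C^{N/2}$, so that each pattern has entries in $\{\pm1\pm i\}$. Let $\zeta=e^{i\pi/8}$ and define

$$
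(f_j,g_j)=
\begin{cases}
(1,\ j\zeta/8), & 0\le j\le8,\\
((16-j)/8,\ \zeta), & 8\le j\le16,\\
(0,\ (1+\zeta)/2), & j=17,\\
(0,\ 1), & j=18 .
\end{cases}
$$

The wells on the route from $\xi^\mu$ are

$$
w_{j,\mu}=f_j\,\xi^\mu+g_j\,\xi^{\pi(\mu)} .
$$

Thus $w_{0,\mu}=\xi^\mu$, $w_{18,\mu}=w_{0,\pi(\mu)}$, and $|w_{j,\mu}|\le2\sqrt N$.

**Lemma 2.** *If $j,j'\in\{0,\dots,18\}$, $|j-j'|\le1$ and $\nu\ne\mu$, then*

$$
|w_{j,\mu}-w_{j',\nu}|^2-|w_{j,\mu}-w_{j',\mu}|^2\ge D/8 .
$$

**Proof.** We work in one complex coordinate. Let $a,b$ be the entries of $\xi^\mu,\xi^{\pi(\mu)}$, and let $a',b'$ be those of $\xi^\nu,\xi^{\pi(\nu)}$. Put

$$
\Delta=f_j(a-a')+g_j(b-b'),\qquad \lambda=\sqrt2\,\big(|f_j-f_{j'}|+|g_j-g_{j'}|\big).
$$

At most one coefficient changes between $j$ and $j'$, and all entries have modulus $\sqrt2$. So both routes take a step of length $\lambda$ in this coordinate. The coordinate's contribution $Q$ to the left side therefore satisfies

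$$
Q\ge|\Delta|^2-2\lambda|\Delta|. \tag{6}
$$

A nonzero difference of two entries has modulus at least $2$, and its argument is a multiple of $\pi/4$. The indices $j,j'$ lie together in one of the following three ranges.

*Range $0\le j,j'\le8$.* Here $\lambda\le\sqrt2/8$. Suppose $a\ne a'$. The term $g_j(b-b')$ lies on a line through $0$ whose direction is an odd multiple of $\pi/8$. Hence $|\Delta|\ge2\sin(\pi/8)>3/4$, and (6) gives $Q>1/4$. If instead $a=a'$, then

$$
Q=|g_jb-g_{j'}b'|^2-|g_jb-g_{j'}b|^2=\frac{jj'}{64}\,|b-b'|^2\ge0 .
$$

At least $D/2$ complex coordinates have $a\neq a'$, so the total is at least $D/8$.

*Range $8\le j,j'\le16$.* The same argument applies with $a$ and $b$ exchanged. We get $Q>1/4$ when $b\ne b'$, and $Q=f_jf_{j'}|a-a'|^2\ge0$ when $b=b'$. Since $\pi(\mu)\ne\pi(\nu)$, at least $D/2$ coordinates have $b\ne b'$.

*Range $16\le j,j'\le18$.* Here $f_j=f_{j'}=0$, so $Q=0$ when $b=b'$. Otherwise $|\Delta|\ge2\cos(\pi/16)>1.9$ and $\lambda\le\sqrt2\sin(\pi/16)<0.3$. Again $Q>1/4$. ∎

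### C.2 Proof of Theorem 2

**The network.** Set

$$
r=\frac{D}{128\sqrt N},\qquad M=1000N,\qquad \beta=32\log(10^5PN),\qquad L=\log\frac{2560N}{D}.
$$

Apply Lemma 1 with $\eta=1/2$, $\omega=\min\{\omega_*,\pi/(72L)\}$ and $\vartheta_0=-\pi/36$. An advance of $\pi/36$ in $\vartheta$ then takes time at least $L$.

Let $\theta_j=\pi j/9$. For $0\le j\le17$ and each pattern $\nu$, introduce a hidden neuron of *stage $j$* with input

$$
h_{j,\nu}=\langle w_{j,\nu},u\rangle-\tfrac12|w_{j,\nu}|^2+M\operatorname{Re}\big(e^{-i\theta_j}\Lambda y_z/R\big).
$$

These inputs are affine in $(u,y_z)$. The neurons form one softmax group with inverse temperature $\beta$. Choose $R$ by (5), with $C_1=M$ and $\epsilon=r/8$. If $D/N$ is bounded below, $R=O(\sqrt N)$ suffices.

Up to a term common to all neurons,

$$
h_{j,\nu}=-\tfrac12|u-w_{j,\nu}|^2+M\rho\cos(\vartheta-\theta_j).
$$

Let $p_{j,\nu}$ be the softmax probabilities. The features obey

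$$
\dot u=\hat u-u,\qquad \hat u=\sum_{j,\nu}p_{j,\nu}w_{j,\nu}+e,\qquad |e|\le r/8 .
$$

In particular, $|u|\le3\sqrt N$ at all times. The distance term in $h_{j,\nu}$ therefore lies in $[-12.5N,0]$.

**Step 1: the pacemaker selects the stage.** We use the inequalities

$$
\cos\tfrac{\pi}{18}-\cos\tfrac\pi9>0.03,\qquad \cos\tfrac\pi{36}-\cos\tfrac\pi{12}>0.03,\qquad 0.03M\rho\ge15N .
$$

With stage indices taken modulo 18, they imply two facts.

- If $\vartheta\in[\theta_j,\theta_{j+1}]$, every neuron outside stages $j$ and $j+1$ has input at least $1$ below the maximum.
- If $|\vartheta-\theta_j|\le\pi/36$, the same holds for every neuron outside stage $j$.

**Step 2: the features select the route.** For $j=18k+l$ with $0\le l\le17$, write $w_j=w_{l,\pi^k(\mu)}$. Call the corresponding neuron *correct* at step $j$. Its advantage over another neuron of the same stage, with weight $w$, is

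$$
\Gamma(u)=\tfrac12\big(|u-w|^2-|u-w_j|^2\big).
$$

This function is affine, with gradient of norm at most $4\sqrt N$. By Lemma 2, it is at least $D/16$ at $w_{j-1}$, $w_j$ and $w_{j+1}$. At the ends of a route we use $w_{18,\nu}=w_{0,\pi(\nu)}$ and the fact that $\pi$ is a bijection.

It follows that $\Gamma\ge D/32\ge1/32$ within distance $r$ of either segment $[w_{j-1},w_j]$ or $[w_j,w_{j+1}]$.

**Step 3: the other neurons are negligible.** Suppose every neuron outside some set has input at least $1/32$ below the maximum. The total probability of those neurons is at most $18Pe^{-\beta/32}=18/(10^5N)$. The distance from $\hat u$ to the convex hull of the weights in the set is then at most

$$
4\sqrt N\cdot\frac{18}{10^5N}+\frac r8\le\frac r4 .
$$

**Step 4: the cue is decoded.** Let $t_j$ be the time at which $\vartheta=\theta_j$, for $j\ge0$. On $[0,t_0]$, only stage $0$ competes. The assumption on the cue gives $\Gamma(u(0))\ge2$ for every competitor of $w_0=\xi^\mu$.

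As long as all these advantages are at least $1/32$, Steps 1 and 3 give $|\hat u-w_0|\le r/4$. Hence

$$
\Gamma(\hat u)\ge \frac D{16}-\frac D{128}\ge\frac7{128}.
$$

Since $\frac{d}{dt}\Gamma(u)=\Gamma(\hat u)-\Gamma(u)$, each advantage stays at least $7/128$. None can fall to $1/32$, so these estimates hold on all of $[0,t_0]$. As $t_0\ge L$,

$$
|u(t_0)-w_0|\le r/4+5\sqrt N\,e^{-L}=r/2 .
$$

**Step 5: induction.** Suppose $|u(t_j)-w_j|\le r/2$, and let $I=[w_j,w_{j+1}]$. Consider the interval $[t_j,t_{j+1}]$.

As long as $\operatorname{dist}(u,I)\le r$, Steps 1–3 give $\operatorname{dist}(\hat u,I)\le r/4$. The point $u(t)$ is a convex combination of $u(t_j)$ and the intervening values of $\hat u$. Thus $\operatorname{dist}(u,I)\le r/2$, and the distance never reaches $r$ on this interval.

While $\vartheta\in[\theta_{j+1}-\pi/36,\theta_{j+1}]$, only stage $j+1$ competes, so $|\hat u-w_{j+1}|\le r/4$. This lasts at least $L$. Consequently

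$$
|u(t_{j+1})-w_{j+1}|\le r/4+5\sqrt N\,e^{-L}=r/2 .
$$

Finally, put $\tau_k=t_{18k}$. Then $|u(\tau_k)-\xi^{\pi^k(\mu)}|\le r/2=D/(256\sqrt N)$, and $\tau_{k+1}-\tau_k\le4\pi/\omega\le C\log(2N/D)$. ∎

## Appendix D. Sequences Generated by Circuits

**Proof of Theorem 3.**

**Closing the circuit into a loop.** Add $N$ negations at the outputs, so that the circuit computes $\neg F$. Let $d$ be its depth, and put $\delta=\pi/(2d)$. Assign phase $0$ to the input nodes, and phase $j\delta$ to each gate of depth $j$.

Feed each output through a negation at phase $\pi$ and then a negation at phase $3\pi/2$. Make the corresponding input node the negation of this last node. The result has $S+4N$ NOR nodes, and one trip around the loop applies $F$. Write $\psi_i$ for the phase of node $i$. Along every wire, the phase advances by an amount in $[\delta,\pi-\delta]$, modulo $2\pi$.

**The network.** Let $H$ be the adjacency matrix of the underlying undirected graph, and let $\Delta$ be its maximum degree. Set

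$$
\gamma=\frac{\delta^2}{80\Delta},\qquad \epsilon=\frac\gamma{20},\qquad \alpha=\frac1\epsilon\log\frac4\epsilon,\qquad L=\log\frac2\epsilon .
$$

The matrix $I-\gamma H$ is positive definite. Let $W$ be its symmetric square root. Use one feature and one logistic neuron per node, with rates

$$
r_i=\frac1{1+e^{-\alpha(x_i+B_i)}},\qquad x=Wu,\qquad B_i=-\frac12+\frac{1+\gamma}2\operatorname{Re}\big(e^{-i\psi_i}\Lambda y_z/R\big).
$$

Apply Lemma 1 with $\eta=\epsilon$, $\omega=\min\{\omega_*,\sqrt\epsilon/(2L)\}$ and $\vartheta_0=\delta/2$. Choose $R$ by (5), with $C_1=S+4N$. An advance of $\sqrt\epsilon$ in $\vartheta$ takes time at least $L$, and $\sqrt\epsilon\le\delta/40$.

Under a perturbation of size $\epsilon/4$, the equation $\dot u=Wr-u+e$ gives

$$
\dot x_i=r_i-\gamma\sum_{j\sim i}r_j-x_i+\tilde e_i,\qquad|\tilde e_i|\le\epsilon/2 . \tag{7}
$$

The range $-\frac12\le x_i\le1+\epsilon$ is forward invariant. Whenever $|x_i+B_i|\ge\epsilon$, the rate $r_i$ is within $\epsilon/4$ of $0$ or $1$, according to the sign of $x_i+B_i$.

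Call node $i$ *on* if $x_i\ge1-\gamma\Delta-2\epsilon$, and *off* if $x_i\le2\epsilon$. Its *evaluation window* is $|\vartheta-\psi_i|\le\delta/3$. Its *reset window* is $|\vartheta-\psi_i-\pi|\le\delta/3$. The *core* of a window consists of the angles within $\sqrt\epsilon$ of its center. Each core lasts at least $L$.

**Holding.** Outside its two windows, $|\cos(\vartheta-\psi_i)|\le1-\delta^2/20$. The choice of $\gamma$ then gives

$$
-1+\gamma\Delta+3\epsilon\le B_i\le-3\epsilon .
$$

An on node has $x_i+B_i\ge\epsilon$, so (7) gives $\dot x_i\ge1-\gamma\Delta-\epsilon-x_i$. It stays on. An off node has $x_i+B_i\le-\epsilon$, so $\dot x_i\le\epsilon-x_i$. It stays off. Neither statement depends on the neighbors.

**Resetting.** In the core of the reset window, $B_i\le-1-8\epsilon$. Thus $\dot x_i\le\epsilon-x_i$, and the node is off by the end of the core. It stays off for the rest of the window, where $B_i\le-1/2$.

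**Evaluating.** The windows of neighboring nodes are separated by at least $\delta/3$. So all neighbors of $i$ hold their states during its evaluation window, and for at least time $L$ before it. The node enters the window off. There are two cases.

- *Some neighbor is on.* By (7), $x_i\le-\gamma+2\epsilon$ when the window begins. Since $B_i\le\gamma/2+\epsilon$ always, we have $x_i+B_i\le-7\epsilon$. Both inequalities persist, and the node stays off.
- *All neighbors are off.* By (7), $x_i\ge-2\epsilon$ throughout the window. In the core, $B_i\ge8\epsilon$, so $\dot x_i\ge1-\epsilon-x_i$. The node turns on by the end of the core. It stays on for the rest of the window, where $B_i\ge-1/2$.

**Iterating.** Start with $x_i=b_i$ on the input nodes and $x_i=0$ elsewhere. The first window begins after an advance of $\delta/6$, which takes at least time $L$.

Proceed by induction over the windows. When a node is evaluated, each node that feeds it was evaluated, or initialized, less than half a turn earlier and has not yet been reset. Each node that it feeds has been reset, or is still in its initial off state, and has not yet been evaluated. The reciprocal synapses from these downstream nodes therefore do not block it. The node turns on exactly when all its inputs are off, so it computes NOR.

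At the time $\tau_k$ when $\vartheta=\delta/2+2\pi k$, the input nodes hold $F^k(b)$, and their rates are within $\epsilon/4$ of those bits. The gaps are at most $4\pi/\omega$. Both this bound and $1/\epsilon$ are at most polynomial in $S+N$. ∎
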